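# The Price of Asynchrony in Distributed Greedy Task Assignment with Multiple Selections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the distributed greedy algorithm of Qu, Brown and Li when each agent selects several tasks, one at a time. Their guarantee is $1/2$, whatever the clocks and the negotiation rule. We ask how the efficiency depends on the relative pace of the agents, and answer with a bound computed from one local counter per agent.

Suppose that budgets lie between $b$ and $\Gamma b$, each agent is active at least once every $W$ steps, and each conflict involves at most $C$ agents. Let $R=WC\Gamma$. As $b\to\infty$, the best worst-case ratio that any negotiation rule achieves for nondecreasing submodular utilities is exactly
$$1-\frac{1}{1+R(e^{1/R}-1)}.$$
Uniformly random negotiation attains it in expectation, while a fixed priority order gives only $1/2$ when $C\ge2$. For agents with equal budgets and arbitrary clocks that wait for lagging neighbors, we find the exact ratio for every budget, curvature and permitted lag.

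## 1 Introduction

We consider a group of agents that select tasks from their admissible sets, where the utility of each task is a submodular function of the agents serving it. In many applications an agent serves many tasks. A satellite images a list of locations, for example, and a vehicle carries a stock of weapons.

Qu, Brown and Li [10] proposed a distributed greedy algorithm for this problem. Agents wake up on their own clocks and ask for their best task, and a negotiation rule decides among agents that ask for the same one. With one selection per agent, they prove the tight efficiency ratio $1/(1+\kappa)$, where $\kappa$ is the curvature. With several selections they prove the ratio $1/2$. Neither bound depends on the clocks or the negotiation rule.

With several selections, however, timing should matter. An agent that finishes before its neighbors start learns nothing from them, whereas agents that advance together keep reacting to each other. This leads to the question of this paper: *how much efficiency is lost when agents get ahead of their neighbors, and which negotiation rule loses the least?*

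We give three results.

1. Every order of selections has a guarantee that is computed from local counters. For general submodular utilities it is exact for every order and every communication graph, provided agents may be replicated (Theorem 1).
2. For large budgets and general submodular utilities, uniformly random negotiation is worst-case optimal. Slow clocks, conflicts and unequal budgets enter its ratio only through the product $R=WC\Gamma$. For $\kappa<1$ we obtain a better guarantee, but do not prove it optimal (Theorem 2).
3. If agents with equal budgets wait for lagging neighbors, the exact ratio over arbitrary clocks is $(1-1/P(\kappa))/\kappa$, for an explicit polynomial $P$ determined by the permitted lag (Theorem 3).

### *1.1 Related Work*

The greedy ratio $1/2$ for matroids is due to [4]. Conforti and Cornuéjols [3] proved $1/(1+\kappa)$ for matroids and $(1-e^{-\kappa})/\kappa$ for a cardinality constraint. These two values are the endpoints of our formulas. The bound of [5] for partition matroids depends on the smallest budget divided by the total budget, so it weakens as agents are added. Ours do not depend on the number of agents.

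The idea that advancing all agents together approaches $1-1/e$ is not new. It underlies the continuous greedy algorithm [14], the tabular greedy algorithm [11], and block-wise greedy schedules [2]. The constant $1-(1+1/b)^{-b}$, a special case of Theorem 3, also occurs in online $b$-matching [7]. Centralized algorithms of a different kind approach $1-\kappa/e$ [13]. Our contribution is the exact behavior of the greedy algorithm between full synchrony and none, which to our knowledge has not been determined before.

Other work considers agents that miss some of the decisions of others [6,9,12], or single selections in random order [1,8]. Our proofs use the gain linearization of Korula, Mirrokni and Zadimoghaddam [8], which tracks the remaining value of each pair in an optimal assignment.

## 2 Problem Formulation and Preliminaries

### *2.1 Problem Formulation*

Let $\mathcal A$ be a set of $N$ agents and $\mathcal T$ a finite set of tasks. Agent $a$ has an admissible set $\mathcal T_a\subset\mathcal T$ and a budget $n_a$ with $1\le n_a\le|\mathcal T_a|$. A profile $\Pi\subset\mathcal A\times\mathcal T$ is feasible if it gives each agent $a$ at most $n_a$ tasks, all from $\mathcal T_a$. Its utility is
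$$U(\Pi)=\sum_{\tau\in\mathcal T}U_\tau(\{a:(a,\tau)\in\Pi\}).$$
We write $\Pi^*$ for an optimal feasible profile and $r(\Pi)=U(\Pi)/U(\Pi^*)$ for the efficiency ratio.

Agent $a$ communicates with its neighbors $\mathcal N_a=\{a':\mathcal T_a\cap\mathcal T_{a'}\neq\emptyset\}$. Note that $a\in\mathcal N_a$.

### *2.2 Submodular Utility Function*

Let $\rho_\pi(\Pi)=U(\Pi\cup\{\pi\})-U(\Pi)$. The following holds throughout.

**Assumption 1** *Each $U_\tau$ is nondecreasing and submodular, satisfies $U_\tau(\emptyset)=0$, and has curvature at most $\kappa\in(0,1]$. The last condition means that*
$$\rho_\pi(\Pi)\ge(1-\kappa)U(\{\pi\})\qquad\text{whenever }\pi\notin\Pi.\tag{1}$$

The case $\kappa=1$ places no restriction on the curvature.

### *2.3 Distributed Greedy Algorithm*

We study the multi-selection algorithm of [10, Appendix A]. At each time step $t=0,1,\dots$, some of the agents with unused budget are active, and three stages take place.

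1. Each active agent *preselects* a task of largest marginal utility among the admissible tasks it does not yet hold.
2. The agents that preselected the same task form a *conflict set*. A *negotiation rule* elects exactly one member of each conflict set.
3. Each elected agent selects its task and announces this to its neighbors.

Agent $a$ terminates after $n_a$ selections. The final profile is $\Pi^D$.

**Assumption 2** *Until it terminates, each agent is active at least once in any $W$ consecutive steps.*

List the selections as $\pi_k=(a_k,\tau_k)$, $k=1,\dots,K$, in order of time, and arbitrarily within a step. Put $\Pi_k=\{\pi_1,\dots,\pi_k\}$ and $g_k=\rho_{\pi_k}(\Pi_{k-1})$.

Selections in the same step concern different tasks. So $g_k$ equals the marginal utility that $a_k$ computed at the start of the step, while its other marginal utilities can only have fallen. Hence
$$g_k\ge\rho_{(a_k,\tau)}(\Pi_{k-1})\qquad\text{for all }\tau\in\mathcal T_{a_k}.\tag{2}$$

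## 3 Efficiency and the Pace of the Agents

### *3.1 Main Results*

The *pattern* of an execution consists of the communication graph, the budgets and the sequence $a_1,\dots,a_K$. Give each agent a counter $y_a$, initially $0$. When $a$ makes a selection, update
$$y_a\leftarrow y_a+\frac1{n_a}\Big(1+\kappa\min_{a'\in\mathcal N_a}y_{a'}\Big).\tag{3}$$
The *index* $\psi$ of the pattern is the smallest final counter.

A *replica* of a pattern replaces each agent by zero or more copies with the same budget. Two copies may be neighbors only if their originals are equal or are neighbors. Each entry $a_k$ becomes a block containing one selection by every copy of $a_k$, in any order.

**Theorem 1** *Consider a pattern with index $\psi$.*

*(a) Every execution that follows the pattern, or a replica of it, satisfies*
$$r(\Pi^D)\ge\frac{\psi}{1+\kappa\psi}.$$

*(b) For $\kappa=1$, the infimum of $r(\Pi^D)$ over all instances and executions that follow a replica equals $\psi/(1+\psi)$.*

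Since $\psi\ge1$, part (a) always gives at least $1/(1+\kappa)$. Replicas are needed in (b), because a single agent acting alone is optimal.

We next compare negotiation rules. Fix positive integers $b,C,\Gamma$.

**Assumption 3** *Every budget lies in $[b,\Gamma b]$, and every conflict set has at most $C$ members.*

The second condition holds, for example, if each task is admissible for at most $C$ agents. Define
$$R=WC\Gamma,\qquad \psi_R=\frac{e^{\kappa/R}-1}{\kappa/R},\qquad \phi(\kappa,R)=\frac{\psi_R}{1+\kappa\psi_R}.$$

**Theorem 2** *The following hold with absolute constants in the error terms.*

*(a) Under Assumptions 1–3, let each conflict set elect a uniformly random member, using fresh randomness. Activations and tie-breaking may depend on the past. Then*
$$\mathbb E\,r(\Pi^D)\ge\phi(\kappa,R)-O\big(\sqrt{\ln(2b)/b}\big).$$

*(b) For $\kappa=1$ and all $b,W,C,\Gamma$, there are an instance and activation times for which, under every negotiation rule, Assumptions 1–3 hold and $r(\Pi^D)\le\phi(1,R)+O(1/b)$.*

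*(c) For $\kappa=1$ and $C\ge2$, negotiation by a fixed priority order on agent identities has worst-case ratio at most $1/2+O(1/b)$.*

Part (b) includes rules that know the whole instance. Since $\phi(1,R)\to1/2$ as $R\to\infty$, no rule improves on $1/2$ for large budgets and unbounded conflicts, even with synchronous clocks.

Waiting removes this obstacle. Let all budgets equal $b$. A *lag profile* is a nondecreasing integer function $\lambda$ on $\{1,\dots,b\}$ with $0\le\lambda(j)<j$. In the *$\lambda$-paced algorithm*, an active agent attempts its $j$-th selection only if every neighbor has already made at least $\lambda(j)$ selections. An agent with the fewest selections never waits, so the algorithm terminates within $WNb$ steps.

A *chain* of length $m\geq0$ is a sequence $j_1,\dots,j_m$ in $\{1,\dots,b\}$ with $j_{l+1}\le\lambda(j_l)$ for all $l<m$. Its weight is $(\kappa/b)^m$. Let $P_\lambda(\kappa)$ be the total weight of all chains, including the empty one.

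**Theorem 3** *Let all budgets equal $b$. The infimum of the efficiency ratio of the $\lambda$-paced algorithm, over all instances satisfying Assumption 1, all windows $W$ and all executions, is*
$$\frac1\kappa\Big(1-\frac1{P_\lambda(\kappa)}\Big).$$

### *3.2 Proof of Theorem 1*

#### *3.2.1 Proof of the bound*

All three guarantees follow from one lemma.

**Lemma 1** *Fix an execution, a nonempty set $\mathcal B\subset\mathcal A$ and a number $\psi>0$. Suppose each $a\in\mathcal B$ has a nondecreasing sequence $y_a(0),\dots,y_a(K)$ with $y_a(0)=0$ and $y_a(K)\ge\psi$. Suppose it changes only when $a_k=a$, and that then*
$$y_a(k)-y_a(k-1)\le\frac{1+\kappa\,y_{a'}(k-1)}{n_a}\qquad\text{for all }a'\in\mathcal N_a\cap\mathcal B.\tag{4}$$
*Then every feasible profile $O\subset\mathcal B\times\mathcal T$ satisfies $\psi\,U(O)\le(1+\kappa\psi)U(\Pi^D)$.*

**Proof** Replace every $y_a(k)$ by $\min\{y_a(k),\psi\}$. This preserves (4). Indeed, either $y_a(k-1)\ge\psi$ and the new increment is zero, or the minimum over $\mathcal N_a\cap\mathcal B$ is below $\psi$ and is unchanged.

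If $a_k\in\mathcal B$, let $m_k$ be the minimum of $y_{a'}(k-1)$ over $a'\in\mathcal N_{a_k}\cap\mathcal B$. Otherwise let $m_k=0$. Put $Z_k=1+\kappa m_k$ and $c=1-\kappa$. Summing (4) over the selections of one agent gives $\psi\le1+\kappa\psi$, that is, $c\psi\le1$. Therefore
$$cZ_k\le c+\kappa c\psi\le1\le Z_l\qquad\text{for all }k,l.\tag{5}$$

*Step 1: remaining values.* Order $O$ arbitrarily, and let $O_{<o}$ be the set of pairs preceding $o$. Define
$$d_o(k)=\begin{cases}\rho_o(\Pi_k\cup O_{<o})&\text{if }o\notin\Pi_k,\\ c\,g_i&\text{if }o=\pi_i\text{ with }i\le k.\end{cases}$$
Telescoping gives
$$\sum_{o\in O}d_o(k)=U(O\cup\Pi_k)-U(\Pi_k)+c\sum_{i\le k,\ \pi_i\in O}g_i.$$
In particular, $\sum_od_o(0)=U(O)$.

Let $\Delta_o(k)=d_o(k-1)-d_o(k)$. This is nonnegative, by submodularity if $o\ne\pi_k$ and by (1) if $o=\pi_k$. Moreover,
$$\sum_{o\in O}\Delta_o(k)\le\kappa g_k.\tag{6}$$
Indeed, the sum equals $g_k-cg_k$ if $\pi_k\in O$. Otherwise it equals $g_k-\rho_{\pi_k}(O\cup\Pi_{k-1})$, and (1) applies.

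If $\Delta_o(k)\ne0$, then the task of $o$ is $\tau_k$. The agent $a$ of $o$ then lies in $\mathcal N_{a_k}\cap\mathcal B$, so $y_a(k)\ge m_k$.

*Step 2: summation by parts.* Let $O_a$ be the set of pairs of $O$ with agent $a$. For $o\in O_a$, since $y_a(0)=0$ and $y_a(K)=\psi$,
$$\psi\,d_o(0)=\sum_k\big(y_a(k)-y_a(k-1)\big)d_o(k-1)+\sum_k\big(\psi-y_a(k)\big)\Delta_o(k).$$
Summing over $o$ and using (4) and (6), we get
$$\psi\,U(O)\le\sum_{a\in\mathcal B}\frac1{n_a}\sum_{k:a_k=a}Z_k\sum_{o\in O_a}d_o(k-1)+\kappa\sum_k(\psi-m_k)g_k.\tag{7}$$

*Step 3: pairing.* We claim that for each $a\in\mathcal B$,
$$\frac1{n_a}\sum_{k:a_k=a}Z_k\sum_{o\in O_a}d_o(k-1)\le\sum_{k:a_k=a}Z_kg_k.\tag{8}$$
In this step only, index the selections of $a$, and the corresponding $g$ and $Z$, by $1,\dots,n_a$. Pad $O_a$ to size $n_a$ with dummies having $d\equiv0$. Label its elements $o_1,\dots,o_{n_a}$ so that, whenever the $i$-th selection belongs to $O_a$, it is $o_i$. Let $D_{ij}$ be the value of $d_{o_i}$ just before the $j$-th selection. Then (8) reads
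$$\sum_{i,j}Z_j(D_{ij}-g_j)\le0.$$

By (2) and submodularity, $D_{ij}\le g_j$ unless $i<j$ and $o_i$ is the $i$-th selection. In that exceptional case $D_{ij}=cg_i$ and $D_{ji}\le g_i$. Also $cD_{ji}\le g_j$. This is trivial if $o_j$ is a dummy. Otherwise $o_j$ is still available at the $j$-th selection, and (1) and (2) give $cD_{ji}\le cU(\{o_j\})\le g_j$. Using (5),
$$Z_j(D_{ij}-g_j)\le cZ_j(g_i-D_{ji})\le Z_i(g_i-D_{ji}).$$
So each exceptional term $(i,j)$ is offset by the term $(j,i)$, which proves (8).

Finally, (7) and (8) give
$$\psi\,U(O)\le\sum_k\big(Z_k+\kappa(\psi-m_k)\big)g_k=(1+\kappa\psi)U(\Pi^D).\qquad\square$$

For Theorem 1(a), take $\mathcal B=\mathcal A$, $O=\Pi^*$ and the counters (3). In a replica, a copy that has made $i$ selections receives the counter that its original had after $i$ selections. Condition (4) still holds. □

**Remark 1** The division into tasks was used only to locate the nonzero $\Delta_o(k)$. So Theorem 1(a), with a complete communication graph and sequential selections, holds for any normalized nondecreasing submodular function satisfying (1) under a partition matroid.

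#### *3.2.2 Proof of the tightness of the bound*

Let $\kappa=1$ and $\epsilon\in(0,1]$. Let $k(a,j)$ be the position of the $j$-th selection of $a$ in the pattern, with $k(a,0)=0$ and $k(a,n_a+1)=\infty$. Let $y_a^{(j)}$ be the counter of $a$ after $j$ selections.

At the $j$-th selection of $a$, let $a'$ attain the minimum in (3), and let $i'$ be the number of earlier selections of $a'$. Write $v(a,j)=(a',i')$. Then
$$k(a',i')<k(a,j)\le k(a',i'+1).\tag{9}$$

Define a *crew* of type $(a,i)$ and size $w$ recursively.

- It has $w/n_a$ members, all copies of $a$. Each member *owns* $n_a$ new tasks, so the crew owns $w$ tasks.
- For each $j=1,\dots,i$, it has a child crew of type $v(a,j)$ and size $w/n_a$. The tasks owned by this child are distributed, one to each member, as the members' $j$-th *targets*.

By (9), the value $k(a,i)$ strictly decreases from parent to child, so the recursion ends. By induction, a crew and its descendants together own
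$$w+\sum_{j\le i}\frac w{n_a}\big(1+y_{a'}^{(i')}\big)=w\big(1+y_a^{(i)}\big)$$
tasks, where $(a',i')=v(a,j)$ in each term.

Start from a root crew of type $(a^*,n_{a^*})$, where $a^*$ has final counter $\psi$. The size $w=(\prod_an_a)^{K+1}$ makes all divisions exact. There are $w(1+\psi)$ owned tasks, and $w\psi$ of them are targets.

Each copy of $a$ also has $n_a$ private *spare* tasks. Its admissible set consists of its owned tasks, targets and spares. A task has utility $V_\tau$ if at least one admissible agent selects it, and $0$ otherwise. The values are:

- $1+\epsilon2^{-k(a,j)}$ for the $j$-th target of a copy of $a$;
- $1$ for a task owned by the root crew;
- distinct numbers in $(0,\epsilon)$ for the spares.

Activate the copies one at a time, following the pattern, with parents before children within each block. We claim that a member of a crew of type $(a,i)$ selects its $i$ targets in order, and then only spares.

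Suppose this has held so far, and consider the member's $j$-th selection. If $j\le i$, its $j$-th target is still free, and by the first inequality in (9) it is the unique best choice. If $j>i$, the crew is not the root. By the second inequality in (9) and the order within blocks, the parent crew has already taken all the member's owned tasks. So it selects a spare.

Thus $U(\Pi^D)\le(1+\epsilon)w\psi+\epsilon w(1+\psi)$. Giving every agent its owned tasks yields at least $w(1+\psi)$. Hence $r(\Pi^D)\le\psi/(1+\psi)+2\epsilon$. □

### *3.3 Proof of Theorem 2*

#### *3.3.1 Proof of the bound*

Let $\eta=(1+2\sqrt{b\ln b})/b$. We may assume $\eta<1/3$, since otherwise the error term makes the claim trivial.

Fix an agent $a$. It has unused budget at the start of every step $t<b$. Let $X_t$ indicate that it makes a selection in step $t$. Let $p_t$ be the probability of this event given the history up to and including the preselections of that step. Then $p_t\ge1/C$ whenever $a$ is active.

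Call $a$ *punctual* if $|\sum_{s<t}(X_s-p_s)|\le\sqrt{b\ln b}$ for all $t\le b$. By the maximal Azuma–Hoeffding inequality, this fails with probability at most $2/b^2$.

Any $l$ consecutive steps before step $b$ contain at least $l/W-1$ activations of $a$. Since $b\le n_a\le\Gamma b$, a punctual agent satisfies
$$\frac1{n_a}\sum_{s=t'}^{t-1}X_s\ge\frac{t-t'}{Rb}-\eta\qquad(0\le t'<t\le b).\tag{10}$$

Let $\mathcal B$ be the set of punctual agents, and put
$$z(t)=(1-3\eta)\Big(1+\frac\kappa{Rb}\Big)^{\min\{t,b\}}.$$
Increase $y_a$ by $z(t)/n_a$ whenever $a\in\mathcal B$ selects in step $t$.

To verify (4), fix $1\le t\le b$. On $\{0,\dots,t-1\}$, the nondecreasing function $z$ is a nonnegative combination of indicators of intervals $[t',t)$, with total coefficient $z(t-1)<3$. By (10), at the start of step $t$ every $a'\in\mathcal B$ has
$$1+\kappa y_{a'}\ge1+\frac\kappa{Rb}\sum_{s<t}z(s)-3\eta=z(t).$$
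The inequality $1+\kappa y_{a'}\ge z(t)$ is trivial for $t=0$ and extends to $t>b$ by monotonicity. This gives (4).

The $j$-th selection of an agent occurs in step $j-1$ or later, and $n_a\ge b$. So every final counter in $\mathcal B$ is at least
$$\psi':=\frac1b\sum_{t<b}z(t)\ge\int_0^1e^{\kappa u/R}\,du-O(\eta)=\psi_R-O(\eta).$$

For each outcome, apply Lemma 1 with $\psi'$ and $O=\Pi^*\cap(\mathcal B\times\mathcal T)$. If $\mathcal B$ is empty, its conclusion is trivial. For any fixed order on $\Pi^*$, submodularity gives $U(O)\ge\sum_{o\in O}\rho_o(\Pi^*_{<o})$. Hence $\mathbb E\,U(O)\ge(1-2/b^2)U(\Pi^*)$, and
$$\mathbb E\,r(\Pi^D)\ge\Big(1-\frac2{b^2}\Big)\frac{\psi'}{1+\kappa\psi'}\ge\phi(\kappa,R)-O(\eta).\qquad\square$$

#### *3.3.2 Proof of the tightness of the bound*

*Part (b).* Consider a pattern with two neighbors. Agent $F$ has budget $b$ and selects in steps $0,\dots,b-1$. Agent $S$ has budget $C\Gamma b$ and selects in steps $0,W,2W,\dots$. Within a step, list $F$ first.

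Each selection of $S$ multiplies $1+y_S$ by at most $1+1/(C\Gamma b)$. Therefore the index satisfies
$$\psi\le y_F^{(b)}\le\frac1b\sum_{t<b}\Big(1+\frac1{C\Gamma b}\Big)^{t/W+1}\le e^{1/b}\psi_R.$$

Take the instance of Section 3.2.2 for this pattern, with $\epsilon=1/b$. Give each member of a crew of type $(a,i)$ one more private task, a *buffer*, of value $1+\frac34\epsilon2^{-k(a,i)}$. The buffer ranks below its targets and above its owned tasks.

Now activate all copies of $F$ in every step, and all copies of $S$ in the steps divisible by $W$. By (9), a non-root member's owned tasks are taken no later than the step of its $(i+1)$-th selection, if it has one. The same induction as before shows that each member selects its targets, then its buffer, then spares, as far as its budget allows. Every choice is a unique maximizer of positive value, and no conflicts occur.

Each agent owns at least $b$ tasks, so the buffers add at most $2/b$ to the ratio. The ratio is therefore at most $\psi/(1+\psi)+4/b\le\phi(1,R)+O(1/b)$.

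Finally, split each copy of $S$ into a group of $C$ agents with the same admissible set, the same activation times and budget $\Gamma b$. At each activation, the members of a group that have not terminated all preselect the same task, and exactly one is elected. Whoever is elected, the same tasks are covered at the same times as before. Each group can still cover all its owned tasks, so the bound on the ratio is unchanged. Assumptions 1–3 hold.

*Part (c).* We may assume $b\ge2$. Use agents $a,a',h_1,\dots,h_b$, all with budget $b$ and always active, where $a'$ has the lowest priority. Let $\epsilon=b^{-2}$.

- Agents $a$ and $a'$ share $b$ tasks, each worth $1$ if covered.
- Agent $a$ has $b$ private tasks worth $1-1/b$.
- An additive task $\tau_0$ is worth $2$ to $a'$ and $\epsilon$ to each $h_j$.
- Agent $h_j$ has $j-1$ private tasks worth $2\epsilon$ and $b-j$ worth $\epsilon/2$.

In step $j-1$, the conflict set at $\tau_0$ is $\{a',h_j\}$, and $a'$ loses. During these $b$ steps, $a$ takes all the shared tasks. Hence $U(\Pi^D)\le b+4$, while $U(\Pi^*)\ge2b-1$. □

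### *3.4 Proof of Theorem 3*

#### *3.4.1 Proof of the bound*

Let $Y_0=0$ and $Y_j=Y_{j-1}+(1+\kappa Y_{\lambda(j)})/b$. By induction, $1+\kappa Y_j$ is the total weight of the chains with all entries at most $j$. Thus $1+\kappa Y_b=P_\lambda(\kappa)$.

Give the counter $Y_j$ to each agent that has made $j$ selections. The pacing rule implies (4). Lemma 1 then yields
$$r(\Pi^D)\ge\frac{Y_b}{1+\kappa Y_b}=\frac1\kappa\Big(1-\frac1{P_\lambda(\kappa)}\Big).\qquad\square$$

#### *3.4.2 Proof of the tightness of the bound*

Write $P=P_\lambda(\kappa)$. Let $Q_i$ be the total weight of the chains to which $i$ can be appended, including the empty chain. Classifying chains by their last entry gives
$$Q_i=1+\frac\kappa b\sum_{j:\lambda(j)\ge i}Q_j,\qquad P=1+\frac\kappa b\sum_{j=1}^bQ_j.$$
So the numbers $u_i=Q_i/P$ lie in $(0,1)$, are nonincreasing, and satisfy
$$u_i=1-\frac\kappa b\sum_{j:\lambda(j)<i}u_j,\qquad \bar u:=\frac1b\sum_{j=1}^bu_j=\frac1\kappa\Big(1-\frac1P\Big).\tag{11}$$

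Take $L$ teams of $b$ agents and $L$ layers of $b$ tasks. The tasks of layer $l$ are admissible for team $l$ and, if $l<L$, for team $l+1$. Using a Latin square, give each agent of team $l$ a *rank* in $\{1,\dots,b\}$ at each task of layer $l$, so that every rank occurs once for each agent and once for each task.

For a task of layer $l$ and a set $A$ of agents, let $x$ be the sum of $u_j$ over the ranks $j$ of the members of team $l$ in $A$. Let $n$ be the number of members of team $l+1$ in $A$. Set
$$U_\tau(A)=x+n-\frac\kappa b\,xn.$$
The marginal utilities are $u_j(1-\kappa n/b)$ for team $l$ and $1-\kappa x/b$ for team $l+1$. Since $x,n\le b$, Assumption 1 holds.

Let $(l,j)$ denote a step in which exactly team $l$ is active, for the $j$-th time. We order these steps one team at a time, starting with $(1,1),\dots,(1,b)$. For $i=1,\dots,b$, insert $(l+1,i)$ just before the first $(l,j)$ with $\lambda(j)\ge i$, or at the end if there is none. Then
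$$(l,j)\text{ precedes }(l+1,i)\iff\lambda(j)<i.$$
Assumption 2 holds with $W=Lb$.

We claim that in step $(l,i)$ every member of team $l$ selects its task of rank $i$. Suppose this has held so far. Then team $l+1$ has made $\lambda(i)$ selections per agent, team $l$ has made $i-1$, and team $l-1$ has made at least $i$. So the pacing rule allows the step.

The member's remaining tasks in layer $l$ have marginal utilities $u_i\ge\dots\ge u_b$. By (11), every task in layer $l-1$ has marginal utility exactly $u_i$. The task of rank $i$ is therefore a valid choice, and no conflict occurs. This proves the claim.

It follows that $U(\Pi^D)=Lb^2\bar u$. Assigning each team $l\ge2$ to all of layer $l-1$ yields $(L-1)b^2$. Letting $L\to\infty$ completes the proof. □

**Remark 2** Pacing also works for unequal budgets. Let $x_a$ be the fraction of its budget that $a$ has used, and let $a$ wait while some neighbor has a smaller fraction. Put $b=\min_an_a$ and $\beta=(1+\kappa/b)^b$. Since $\beta^{1/n_a}\le1+\kappa/n_a$, the counters $y_a=(\beta^{x_a}-1)/\kappa$ satisfy (4). The ratio is thus at least $(1-1/\beta)/\kappa$, for all clocks and negotiation rules.

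## 4 Case Study

We illustrate the results by evaluating the formulas. The first table gives the large-budget guarantee $\phi(\kappa,R)$ of random negotiation, rounded down.

| | $R=1$ | $R=2$ | $R=4$ | $R=10$ | $R\to\infty$ |
|---|---|---|---|---|---|
| $\kappa=1$ | 0.632 | 0.564 | 0.531 | 0.512 | 1/2 |
| $\kappa=1/2$ | 0.786 | 0.724 | 0.695 | 0.677 | 2/3 |

The first row is exact. Its worst-case instances are weapon-target problems in which every admissible weapon destroys its target with certainty.

The second table evaluates Theorem 3 for several waiting rules.

| Waiting rule | $\lambda(j)$ | $P_\lambda(\kappa)$ |
|---|---|---|
| None | $0$ | $1+\kappa$ |
| Lock step | $j-1$ | $(1+\kappa/b)^b$ |
| $m$ equal phases, where $m$ divides $b$ | $\frac bm\lfloor\frac{(j-1)m}b\rfloor$ | $(1+\kappa/m)^m$ |
| Proportional lag, $q\in(0,1]$, as $b\to\infty$ | $\lfloor q(j-1)\rfloor$ | $\sum_{i\ge0}q^{i(i-1)/2}\kappa^i/i!$ |

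In the third row, a chain takes at most one entry from each phase. With five phases an agent waits at only four points, however large its budget, and the ratio for $\kappa=1$ is already $0.598$.

In the last row, the number of chains of length $i$, divided by $b^i$, is at most $1/i!$. It tends to the volume of $\{x\in[0,1]^i:x_{l+1}\le qx_l\text{ for all }l<i\}$, which is $q^{i(i-1)/2}/i!$. The resulting series is the classical deformed exponential function. As $q$ goes from $0$ to $1$, the ratio moves continuously from the matroid bound $1/(1+\kappa)$ to the cardinality bound $(1-e^{-\kappa})/\kappa$.

## 5 Conclusion

When agents select several tasks, the efficiency of the distributed greedy algorithm is governed by how far they get ahead of their neighbors. For general submodular utilities and large budgets, uniformly random negotiation is worst-case optimal under given bounds on clocks, conflict sizes and budget ratios. With equal budgets and local waiting, the worst-case ratio over arbitrary clocks has an exact formula at every curvature. It remains open to determine the best negotiation rule and its exact ratio when $\kappa<1$ and agents do not wait.
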